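\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp lower bounds for mean-variance portfolio selection with regime switching and random horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
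\maketitle

\begin{abstract}
In the mean-variance model of Chen, Liu and Wu, the exit time may anticipate the market, but the conditional probability of reaching the terminal date is at least $\eps$. We study how far such an exit time can improve the investor's position as $\eps\to0$. For all bounded, possibly non-Markovian market parameters, the infimum of the initial value of the stochastic Riccati equation is $\eps^{1/2+o(1)}$, whereas the comparison argument gives only order $\eps$. For a constant interest rate and a market price of risk determined by the state of an irreducible chain, we find the exact asymptotics of this infimum, including the constant. It contains a power of $\log(1/\eps)$ which counts the switches needed to reach the least profitable regime. If every regime carries a risk premium, we also find the asymptotic lower envelope of all efficient frontiers at targets above the bond's return. Finally, if the interest rate is bounded away from zero, the exit density is at most $L$, and exit has probability at least a fixed $\nu\in(0,1-e^{-LT})$, the infimum of the minimum variance has exact order $\eps$.

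\bigskip\noindent
{\bf Key words:} Mean-variance portfolio selection, random time horizon, regime switching, stochastic Riccati equation, Az\'ema--Yor martingale
\end{abstract}

\section{Introduction}

The mean-variance problem of Markowitz \cite{Mar} was treated as a stochastic linear-quadratic problem by Zhou and Li \cite{ZL}. Lim and Zhou \cite{LZ} allowed random parameters, Zhou and Yin \cite{ZY} added regime switching, and Shen et al.\ \cite{SWZ} let the parameters depend on the joint history of a Brownian motion and a Markov chain. In these works the efficient frontier is computed from a Riccati equation, whose solution must stay away from zero.

An uncertain exit time $\tau$ is usually described by $F(t)=\PP(\tau\le t\,|\,\F_t)$. Blanchet-Scalliet et al.\ \cite{BEJM} took $F$ to be increasing. This also holds under the immersion hypothesis of Kharroubi et al.\ \cite{KLN} and Hu et al.\ \cite{HSX}. Yu \cite{Yu} and Lv et al.\ \cite{LWY} allowed $F$ to have a martingale part, so that $\tau$ carries information about future prices. Chen, Liu and Wu \cite{CLW} combined this with non-Markovian regime switching. Assuming $F(T)\le1-\eps$, they solved the stochastic Riccati equation (SRE), computed the frontier, and concluded that a risk-free investment is impossible.

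These results do not say how favourable the frontier can be. The positivity of the solution $p$ of the SRE is obtained in \cite{CLW} by discarding the exit density and comparing. This gives a lower bound linear in $\eps$, and the uniform positivity estimate of \cite[Theorem 3.5]{HSX} is likewise linear in the terminal weight. \v{C}ern\'y and Czichowsky \cite{CC} characterize positivity in general semimartingale markets, but qualitatively. We know of no better rate in the literature, and of no matching examples.

In this paper we find the sharp rates. Put $\ell=\log(1/\eps)$ and let $\theta$ be the market price of risk.
\begin{itemize}
\item If $\int_0^T|\theta|^2\dd t\le\kappa^2\le\ell$, then $p(0)/2\ge\exp\{-\frac12(\sqrt\ell+\kappa)^2\}$. The exponent $1/2$ of $\eps$ cannot be improved in any market with bounded parameters, however small the prescribed bound on the exit density (Theorem \ref{thm:low} and Corollary \ref{cor:half}).
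\item Let the interest rate be constant and let $\theta$ be a function of the state of an irreducible chain. Let $\theta_*$ be the least value of $|\theta|$, and let $d$ switches be needed to reach it. Then the infimum of $p(0)$ over exit times is asymptotic to an explicit constant times
\[
\ell^{-d/2}\exp\{-\tfrac12(\sqrt\ell+\theta_*\sqrt T)^2\}\quad\text{if }\theta_*>0,\qquad\qquad \ell^{-d}\sqrt\eps\quad\text{if }\theta_*=0 .
\]
For $\theta_*>0$ we also find the lower envelope of the efficient frontiers at targets above the bond's return (Theorem \ref{thm:main}).
\item Let the interest rate be bounded away from zero and the exit density be at most $L<\infty$. Among exit times with $\PP(\tau\le T)\ge\nu$, where $0<\nu<1-e^{-LT}$, the minimum variance is at least a constant times $\eps$, and this order is attained (Theorem \ref{thm:minvar}).
\end{itemize}

The square root comes from a balance. The investor moves his shortfall onto an event of probability $a$, where it has size $1/a$. On that event he usually exits before the shortfall grows. Exits cost about $a$ and survival costs about $\eps/a$, so the best choice is $a\approx\sqrt\eps$.

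Several of our tools are classical. We use the martingales of Az\'ema and Yor \cite{AY} in the manner of the pathwise proofs of Doob's inequalities \cite{ABPST}. The digital bets come from goal-reaching and quantile hedging \cite{Bro,FL}. Exit near the time of a minimum is modelled on the honest times of \cite{NY,FJS}. The lower bound for the frontier is a random-horizon analogue of the Hansen--Jagannathan bound \cite{HJ}.

Section 2 sets up the model. Section 3 proves the general lower bound, and Section 4 constructs the exit times. Section 5 treats Markovian regime switching, Section 6 treats the minimum variance, and Section 7 concludes.

\section{Problem Formulation}

Let $W$ be an $n$-dimensional Brownian motion. Let $\alpha$ be an independent finite Markov chain with generator $(q_{ij})$ and $\alpha(0)=i_0$. They generate the augmented filtration $\mathbb F=(\F_t)$. The probability space also carries a uniform random variable $U$ independent of $(W,\alpha)$.

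\begin{assumption}\label{ass:market}
The interest rate $r\ge0$, the excess return vector $B$ and the $n\times n$ volatility matrix $\sigma$ are bounded and $\mathbb F$-predictable, and $\sigma\sigma^{\rm T}$ is uniformly positive definite.
\end{assumption}

This assumption is in force throughout. Put $\theta=\sigma^{-1}B$ and $R(t)=\int_0^tr\,\dd s$. Fix positive constants $\Theta,\kappa$ with $|\theta|\le\Theta$ and $\int_0^T|\theta|^2\dd t\le\kappa^2$, and let $\bar r$ be the essential supremum of $r$. A portfolio $\pi\in L^2_{\mathbb F}(0,T;\mathbb R^n)$ gives the wealth
\[
\dd x=rx\,\dd t+\pi^{\rm T}\sigma(\dd W+\theta\,\dd t),\qquad x(0)=x_0>0 .
\]

\begin{definition}
For $\eps\in(0,1)$ and $L>0$, let $\T(\eps,L)$ be the set of positive random times $\tau$ such that
\[
F(t):=\PP(\tau\le t\,|\,\F_t)=\int_0^tf(s)\,\dd s+M(t),\qquad 0\le f\le L,\qquad F(T)\le1-\eps,
\]
where $M$ is a martingale whose quadratic variation $[M](T)$ is a bounded random variable.
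\end{definition}

These are the assumptions of \cite{CLW}. The bound on $[M](T)$ may depend on $\tau$. Define
\[
p_\tau=x_0^{-2}\inf_\pi\E\,x(\tau\wedge T)^2,\qquad
V_\tau(z)=\inf\{{\rm Var}\,x(\tau\wedge T):\ \E\,x(\tau\wedge T)=z\}.
\]
By \cite[Theorem 5.1]{CLW}, $p_\tau=p(0)/2$, where $p$ solves the SRE of that paper. Our proofs use only the definitions above. We study
\[
\underline p(\eps)=\inf_{\tau\in\T(\eps,L)}p_\tau,\qquad \underline V(z,\eps)=\inf_{\tau\in\T(\eps,L)}V_\tau(z).
\]
Unless stated otherwise, limits are taken as $\eps\to0$ with the market and $L$ fixed.

Let $Z=\mathcal E(-\int\theta^{\rm T}\dd W)$, $\dd\Q=Z(T)\dd\PP$ and $W^\Q=W+\int\theta\,\dd t$. Put $\G_t=\F_t\vee\sigma(\alpha)$, which contains the whole path of the chain. In both filtrations, $W$ is a $\PP$-Brownian motion and $W^\Q$ is a $\Q$-Brownian motion. For $k\ge1$ or $k\le0$,
\begin{equation}\label{eq:mom}
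\E Z(T)^k\le e^{k(k-1)\kappa^2/2},
\end{equation}
and the same bound holds conditionally for $Z(T)/Z(\varsigma)$ at stopping times $\varsigma$.

Discounted wealth $e^{-R}x$ is a stochastic integral of $W^\Q$. It is a $\Q$-martingale with integrable supremum in both filtrations. Conversely, every bounded $\mathbb F$-stochastic integral of $W^\Q$ is a discounted wealth process. Indeed, its quadratic variation has all moments under $\Q$, and is therefore $\PP$-integrable by \eqref{eq:mom}.

Let $Y\ge0$ be a continuous $\Q$-martingale with integrable supremum and $Y(0)=y$. Put $I(t)=\min_{s\le t}Y(s)$. For $\phi\in C^1[0,y]$, the Az\'ema--Yor process
\begin{equation}\label{eq:AY}
\phi(I)+\phi'(I)(Y-I)=\phi(y)+\int\phi'(I)\,\dd Y
\end{equation}
is a $\Q$-martingale.

The next two lemmas provide the exit times and the portfolios of our examples. An \emph{exit rule} is a bounded $\mathcal B[0,T]\otimes\F_T$-measurable function $\rho\ge0$ with $\int_0^T\rho\,\dd t\le1-\eps$ and $\E[\rho(t)|\F_t]\le L$ for all $t$. It need not be adapted. We write
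\[
\E_\rho X=\E\Big[\int_0^T\rho X\,\dd t+\Big(1-\int_0^T\rho\,\dd t\Big)X(T)\Big].
\]

\begin{lemma}\label{lem:exit}
For every exit rule $\rho$ there are $\tau_k\in\T(\eps,L)$ such that $\PP(\tau_k\le T)\to\E\int_0^T\rho\,\dd t$ and $\E X(\tau_k\wedge T)\to\E_\rho X$ for every bounded continuous adapted $X$.
\end{lemma}
\begin{proof}
Let $F$ be the optional projection of $\int_0^\cdot\rho\,\dd s$, and let $f\le L$ be the predictable projection of $\rho$. Then $M=F-\int f\,\dd s$ is a bounded martingale with jumps of size at most one. Put
\[
\varsigma_k=T\wedge\inf\{t:[M](t)\ge k\},\qquad \rho_k(t)=\one_{\{t\le\varsigma_k\}}\E[\rho(t)|\F_{\varsigma_k}].
\]
Let $\tau_k$ be the first time at which $\int_0^t\rho_k\,\dd s\ge U$, or $T+1$ if there is none. Then
\[
\PP(\tau_k\le t\,|\,\F_t)=\E\Big[\int_0^{t\wedge\varsigma_k}\rho\,\dd s\,\Big|\,\F_{t\wedge\varsigma_k}\Big]=F(t\wedge\varsigma_k).
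\]
Since $[M](\varsigma_k)\le k+1$, we have $\tau_k\in\T(\eps,L)$. Finally, $\rho_k=\rho$ on $\{\varsigma_k=T\}$, and the probability of this event tends to one.
\end{proof}

Let $\Psi$ be the tail function of the standard normal law. We shall use $\Psi(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$ as $u\to\infty$.

\begin{lemma}\label{lem:bet}
Let $\Psi(u)\in(0,1)$ be $\F_s$-measurable. Let $v$ be bounded and predictable for the filtration of the chain, with $\int_s^t|v|^2=1$. Put $A=\{\int_s^tv^{\rm T}\dd W^\Q<-u\}$. There is a $[0,1]$-valued discounted wealth process on $[s,t]$ which moves from $\Psi(u)$ to $\one_A$. If $\chi_-\le\int_s^tv^{\rm T}\theta\le\chi_+$ with $\chi_\pm$ functions of the chain, then
\[
\Psi(u+\chi_+)\le\PP(A|\G_s)\le\Psi(u+\chi_-).
\]
\end{lemma}
\begin{proof}
Put $b(t')=1-\int_s^{t'}|v|^2$. Given $\G_{t'}$, the integral $\int_{t'}^tv^{\rm T}\dd W^\Q$ is centred normal with variance $b(t')$ under $\Q$. Thus, until $b$ vanishes,
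\[
\Q(A|\G_{t'})=\Psi\Big(b(t')^{-1/2}\Big(u+\int_s^{t'}v^{\rm T}\dd W^\Q\Big)\Big).
\]
This process is $\mathbb F$-adapted, and by It\^o's formula it is a stochastic integral of $W^\Q$. The last assertion holds because $\int_s^tv^{\rm T}\dd W$ is standard normal under $\PP$ given $\G_s$.
\end{proof}

We call this portfolio a \emph{bet}, which is \emph{won} on $A$. A \emph{short bet} of duration $h$ uses $v=(h^{-1/2},0,\dots,0)^{\rm T}$, and then we may take $\chi_\pm=\pm\Theta\sqrt h$.

\section{Lower Bound for the Stochastic Riccati Equation}

\begin{theorem}\label{thm:low}
Let $\ell\ge\kappa^2$, and let $\tau$ be any random time with $F(T)\le1-\eps$. Then
\[
p_\tau\ge e^{-(\sqrt\ell+\kappa)^2/2},\qquad
V_\tau(z)\ge(ze^{-\bar rT}-x_0)^2\,e^{-(\sqrt\ell+\kappa)^2/2}\quad\text{for }z>x_0e^{\bar rT}.
\]
\end{theorem}
\begin{proof}
For the first bound take $z=0$ and $Y=e^{-R}x$. For the second take $Y=ze^{-\bar rT}-e^{-R}x$. Stop $Y$ when it hits zero, and write $y=Y(0)$ and $I=I(T)$. In both cases $|x-z|\ge Y$ on $[0,T]$. Hence
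\begin{equation}\label{eq:red}
\E(x(\tau\wedge T)-z)^2\ge\E\big[I^2+(1-F(T))(Y(T)^2-I^2)\big]\ge\E\,\mathcal C,
\end{equation}
where $\mathcal C=(1-\eps)I^2+\eps Y(T)^2$.

We claim that for $s\in[\frac12,1]$, $\beta\in[0,1]$ and $t\ge0$,
\begin{equation}\label{eq:elem}
(1+2\beta t+t^2)^s\ge\beta+2st .
\end{equation}
The left side is concave in $\beta$, so it suffices to check the endpoints. For $\beta=1$ this is Bernoulli's inequality. For $\beta=0$, put $a=2s-1$. Then
\[
\sup_{t\ge0}\frac{(2st)^2}{(1+t^2)^{2s}}=(1+a)^{1-a}a^a\le(1-a)(1+a)+a^2=1
\]
by the weighted arithmetic-geometric mean inequality. This proves the claim.

On $\{I>0\}$, take $\beta=\sqrt\eps$ and $t=\sqrt\eps\,(Y(T)/I-1)$ in \eqref{eq:elem}. We get
\[
\mathcal C^s\ge\sqrt\eps\,\big[I^{2s}+2sI^{2s-1}(Y(T)-I)\big].
\]
On $\{I=0\}$ both sides vanish. So \eqref{eq:AY} gives $\E^\Q\mathcal C^s\ge\sqrt\eps\,y^{2s}$. For $s<1$, H\"older's inequality and \eqref{eq:mom} give $\E^\Q\mathcal C^s\le(\E\,\mathcal C)^s\exp\{s\kappa^2/(2(1-s))\}$. Therefore
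\[
\E\,\mathcal C\ge y^2\exp\Big\{-\frac{\ell}{2s}-\frac{\kappa^2}{2(1-s)}\Big\}.
\]
Choose $s=\sqrt\ell/(\sqrt\ell+\kappa)$, which lies in $[\frac12,1)$.
\end{proof}

\begin{remark}
The choice $s=\frac12$ gives the linear bound $p_\tau\ge\eps e^{-\kappa^2}$. The comparison equation in the proof of \cite[Theorem 4.2]{CLW} cannot give a better order, since its solution is proportional to $\eps$ when $F(T)\equiv1-\eps$.

If $M\equiv0$, then $p_\tau\ge e^{-\kappa^2}$ for every $\eps$. In that case the martingales $Ze^{-R}x$ and $Z^2e^{-\int|\theta|^2}$ keep their means at $\tau\wedge T$, and the Cauchy--Schwarz inequality applies. So the degeneration of the SRE is caused by the martingale part of $F$.
\end{remark}

\section{Construction of the Exit Times}

We treat two problems together.
\begin{itemize}
\item[(A)] Take $z=0$, $x_0=1$, $Y=e^{-R}x$, $c\equiv0$ and $\mathcal V_\eps=\underline p(\eps)$.
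\item[(B)] For constant $r$ and $z>x_0e^{rT}$, take $Y(t)=ze^{-rT}-e^{-rt}x(t)$, $c(t)=z(1-e^{-r(T-t)})$ and $\mathcal V_\eps=\underline V(z,\eps)$.
\end{itemize}
In both cases $|x-z|=|D|$, where $D=c+e^RY$. The function $c$ is nonincreasing with $c(T)=0$, and $y:=Y(0)>0$.

\begin{proposition}\label{prop:con}
For each $\eps$, let $v$ be bounded and predictable for the filtration of the chain, with $\int_0^T|v|^2\dd t\le1$. Suppose that $\chi=\int_0^Tv^{\rm T}\theta\,\dd t$ is a nonnegative function of the chain. Put $\Gamma_\eps=\E\exp\{-\sqrt\ell\,\chi-\chi^2/2\}$. Then, in both {\rm(A)} and {\rm(B)},
\[
\mathcal V_\eps\le(1+o(1))\,e^{\bar rT}\,y\,(y+2c(0))\,\sqrt\eps\;\Gamma_\eps .
\]
\end{proposition}
\begin{proof}
Fix an integer $m\ge2$. Put
\[
h=\eps^{1/4},\qquad t_0=2mh,\qquad y_k=y(1-k/m),\qquad J_k=c(0)+y_k .
\]

\emph{The portfolio.} Start with rounds $k=0,\dots,m-1$. If no earlier round was won, keep $Y=y_k$ on $[2kh,(2k+1)h]$. Then make a short bet of duration $h$ which moves $Y$ to $my$ if it is won, and to $y_{k+1}$ otherwise. Its $\Q$-probability of being won is $(y/m)/(my-y_{k+1})\le1/(m(m-1))$. Let $A_k$ be the event that round $k$ is played and won. By Lemma \ref{lem:bet},
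\begin{equation}\label{eq:Ak}
\PP(A_k|\G_0)\le\frac{1+o(1)}{m(m-1)} .
\end{equation}
If every round is lost, $Y$ reaches zero and is kept there.

On $A_k$, keep $Y=my$ until $t_0$. Then make a final bet on $[t_0,T]$ which moves $Y$ to $H_k=J_ke^{-\bar rT}/\sqrt\eps$ if it is won, and to $0$ otherwise. Thus $\Psi(u_k)=my/H_k$, which implies $u_k=\sqrt\ell+o(1)$. The direction $v'$ of this bet equals $v$ on $[t_0,T-h]$. On $(T-h,T]$ it is the multiple of the first unit vector which makes $\int_{t_0}^T|v'|^2\dd t=1$. By the Cauchy--Schwarz inequality,
\[
\int_{t_0}^Tv'^{\rm T}\theta\,\dd t\ge\chi-\Theta(\sqrt{t_0}+2\sqrt h)=\chi-o(1/u_k).
\]
Let $B_k\subset A_k$ be the event that the final bet is also won. Since $0\le\chi\le\kappa$, Lemma \ref{lem:bet} and the asymptotics of $\Psi$ give
\begin{equation}\label{eq:Bk}
\PP(B_k|\G_{t_0})\le(1+o(1))\,\one_{A_k}\,\frac{my\,e^{\bar rT}\sqrt\eps}{J_k}\,e^{-\sqrt\ell\chi-\chi^2/2},
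\end{equation}
where the $o(1)$ is deterministic.

\emph{The exit time.} Put
\[
\rho=\frac{1-\eps}{h}\sum_{k=0}^{m-1}\one_{B_k}\one_{[2kh,(2k+1)h]} .
\]
By \eqref{eq:Bk}, $\E[\rho(t)|\F_t]=O(\sqrt\eps/h)=O(\eps^{1/4})$. So $\rho$ is an exit rule for small $\eps$.

Outside $\bigcup_kB_k$ there is no early exit and $D(T)=0$. On $B_k$, early exit costs at most $(1+o(1))J_k^2$, and survival costs at most $\eps e^{2\bar rT}H_k^2=J_k^2$. By \eqref{eq:Ak} and \eqref{eq:Bk},
\begin{equation}\label{eq:w}
w:=\E_\rho D^2\le(1+o(1))\,e^{\bar rT}\sqrt\eps\,\Gamma_\eps\,\frac{2y}{m-1}\sum_{k=0}^{m-1}J_k .
\end{equation}
The last factor $\frac{2y}{m-1}\sum_kJ_k$ tends to $y(y+2c(0))$ as $m\to\infty$. With Lemma \ref{lem:exit}, this proves (A).

\emph{The mean constraint in} (B). We have $|\E_\rho D|^2\le w\,\PP(\bigcup_kB_k)=o(w)$. By Lemma \ref{lem:exit}, choose $\tau\in\T(\eps,L)$ with
\[
\E D(\tau\wedge T)^2\le(1+o(1))w,\qquad \E D(\tau\wedge T)=o(\sqrt w).
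\]
The bond investment $x^0(t)=x_0e^{rt}$ has mean at most $x_0e^{rT}<z$ at $\tau\wedge T$. Hence $x'=x+\lambda(x-x^0)$ has mean exactly $z$ for some $\lambda=o(\sqrt w)$. Since $x'-z=-(1+\lambda)D+\lambda(z-x^0)$, its variance is at most $(1+o(1))w$. Now use \eqref{eq:w} and let $m\to\infty$.
\end{proof}

Taking $v=0$ and using Theorem \ref{thm:low}, we obtain the following.

\begin{corollary}\label{cor:half}
In every market satisfying Assumption \ref{ass:market}, and for every $L>0$,
\[
e^{-(\sqrt\ell+\kappa)^2/2}\le\underline p(\eps)\le(1+o(1))e^{\bar rT}\sqrt\eps
\]
as $\eps\to0$. In particular $\underline p(\eps)=\eps^{1/2+o(1)}$. If $r$ is constant and $z>x_0e^{rT}$, then also $\underline V(z,\eps)=\eps^{1/2+o(1)}$.
\end{corollary}

\section{Efficient Frontier under Markovian Regime Switching}

We now identify the factor $\eps^{o(1)}$.

\begin{assumption}\label{ass:markov}
The interest rate $r$ is constant, the chain is irreducible, and $\theta(t)=\theta_{\alpha(t-)}$ for constant vectors $\theta_i$.
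\end{assumption}

Put
\[
\theta_*=\min_i|\theta_i|,\qquad\kappa_*=\theta_*\sqrt T,\qquad a_i=|\theta_i|^2-\theta_*^2,\qquad\Sc=\{i:a_i=0\}.
\]
Let $d_i$ be the least number of switches leading from $i$ to $\Sc$. Define positive smooth functions on $[0,T]$, by induction on $d_i$, through
\begin{equation}\label{eq:Pi}
\Pi_i(t)=\PP_i\big(\alpha\text{ stays in }\Sc\text{ on }[0,T-t]\big)\quad(i\in\Sc),\qquad
\Pi_i=\frac1{a_i}\sum_{j:\,d_j=d_i-1}q_{ij}\Pi_j\quad(i\notin\Sc).
\end{equation}
Write $d=d_{i_0}$ and $\Pi=\Pi_{i_0}(0)$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:markov} hold, and fix any $L>0$.

{\rm(i)} If $\theta_*>0$, put
\[
\Omega_\eps=\Pi\,(2\kappa_*)^d\,\ell^{-d/2}\,e^{-(\sqrt\ell+\kappa_*)^2/2}.
\]
Then $\underline p(\eps)\sim e^{rT}\Omega_\eps$, and for each $z>x_0e^{rT}$,
\[
\underline V(z,\eps)\sim(z-x_0e^{rT})\,(2z-ze^{-rT}-x_0)\,\Omega_\eps .
\]

{\rm(ii)} If $\theta_*=0$, then
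\[
\underline p(\eps)\sim e^{rT}\,4^d\,d!\,\Pi\,\ell^{-d}\sqrt\eps .
\]
\end{theorem}

We first need an estimate for the chain. Let $\Lambda(t)=\int_0^ta_{\alpha(s)}\dd s$, and let $\zeta$ be the first entrance time of $\alpha$ into $\Sc$. For $\eta\in(0,T)$, let $E_\eta$ be the event that $\zeta\le\eta$ and $\alpha$ stays in $\Sc$ on $[\zeta,T]$.

\begin{lemma}\label{lem:lap}
As $\lambda\to\infty$, we have $\E e^{-\lambda\Lambda(T)}\sim\Pi\lambda^{-d}$ and $\E[e^{-\lambda\Lambda(T)};E_\eta^c]=o(\lambda^{-d})$.
\end{lemma}
\begin{proof}
Fix $t$ and put $\phi_i=\E_i[e^{-\lambda\Lambda(\zeta)}\Pi_{\alpha(\zeta)}(t)]$. For $i\notin\Sc$, conditioning on the first switch gives
\[
(\lambda a_i-q_{ii})\phi_i=\sum_{j\ne i}q_{ij}\phi_j .
\]
A switch lowers $d_i$ by at most one. So induction on $k$ gives $\phi_i=O(\lambda^{-\min(k,d_i)})$, and then \eqref{eq:Pi} gives $\lambda^{d_i}\phi_i\to\Pi_i(t)$.

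The event $\{\zeta>\eta\}$ contributes an exponentially small amount to all these expectations. On $\{\zeta\le\eta\}$ we use the strong Markov property at $\zeta$. Staying in $\Sc$ until $T$ has conditional probability at least $\Pi_{\alpha(\zeta)}(0)$. Hence
\[
\liminf\lambda^d\,\E[e^{-\lambda\Lambda(T)};E_\eta]\ge\Pi .
\]
Also $\E_je^{-\lambda\Lambda(T-\eta)}\to\Pi_j(\eta)$ for $j\in\Sc$. Hence $\limsup\lambda^d\,\E e^{-\lambda\Lambda(T)}\le\Pi_{i_0}(\eta)$. The left side does not depend on $\eta$, and $\Pi_{i_0}(\eta)\to\Pi$ as $\eta\to0$. Both claims follow.
\end{proof}

For the lower bounds we refine \eqref{eq:red}. In problem (A) or (B), stop $Y$ at zero and write $I=I(T)$. Put $J=\one_{\{I>0\}}\min_{[0,T]}D$ and $\delta=e^{rT}\sqrt\eps$. The argument for \eqref{eq:red} gives, for every $\tau\in\T(\eps,L)$ and every portfolio,
\begin{equation}\label{eq:red2}
\E(x(\tau\wedge T)-z)^2\ge(1-\eps)\,\E[J^2+\delta^2Y(T)^2].
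\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Put $\lambda=\sqrt\ell/(2\kappa_*)$. Both assertions say that
\[
\mathcal V_\eps\sim\delta\,y(y+2c(0))\,e^{-\kappa_*\sqrt\ell-\kappa_*^2/2}\,\Pi\lambda^{-d}.
\]

\emph{Upper bound.} In Proposition \ref{prop:con} take
\[
v=\frac{G\theta}{\kappa_*},\qquad G(t)=\exp\Big\{-\int_0^t\frac{\dd\Lambda(s)}{2\theta_*^2(T-s)}\Big\}.
\]
Differentiating $\theta_*^2(T-t)G^2$ and $\theta_*^2(T-t)G$ and integrating over $[0,T]$, we find
\[
\int_0^T|v|^2\dd t=1,\qquad\chi=\kappa_*+\frac1{2\kappa_*}\int_0^TG\,\dd\Lambda .
\]
Hence $\Gamma_\eps\le e^{-\kappa_*\sqrt\ell-\kappa_*^2/2}\,\E\exp\{-\lambda\int_0^TG\,\dd\Lambda\}$.

Note that $\Lambda(T)-\Lambda(t)\le\Theta^2(T-t)$. So $G(t)\ge e^{-\Theta^2/(2\theta_*^2)}$ as long as $\Lambda(t)\le\Lambda(T)/2$. Consequently $\int_0^TG\,\dd\Lambda\ge c_1\Lambda(T)$ for a constant $c_1>0$. On $E_\eta$ we have the better bound $G\ge1-O(\eta)$. Apply Lemma \ref{lem:lap} on $E_\eta$ and on its complement, and let $\eta\to0$. This gives
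\[
\E\exp\Big\{-\lambda\int_0^TG\,\dd\Lambda\Big\}\le(1+o(1))\Pi\lambda^{-d},
\]
as required.

\emph{Lower bound.} We work conditionally on $\G_0$, so that $\theta$ is deterministic. Let $\hat\kappa^2=\kappa_*^2+\Lambda(T)\in[\kappa_*^2,\kappa^2]$ and $K=c(0)+y$. Since $J\le K$, every random variable $\Xi\ge0$ satisfies
\begin{equation}\label{eq:dual}
J^2+\delta^2Y(T)^2\ge2\delta\,\Xi JY(T)-K^2\,\Xi^2\one_{\{\Xi>1\}} .
\end{equation}
Fix $\eta\in(0,T)$ and $N>1$. Let
\[
\varsigma=\inf\{t\in[\eta,T]:Y(t)\le K\},\qquad H=\{\varsigma\le T\},\qquad H'=H\cap\{Z(\varsigma)\le N\},
\]
with $\inf\emptyset=\infty$. We choose
\[
\Xi=\gamma Z(T)(\one_{H^c}+N\one_{H'}),\qquad\gamma=\exp\{-\hat\kappa\sqrt\ell-\hat\kappa^2/2-\eta\}.
\]
The weight $N$ compensates for paths on which the shortfall is small at a late time, when $c$ has decreased.

Consider the first term of \eqref{eq:dual}. On $H^c$ we have $J\ge c(\eta)+I$. On $H'\cap\{I\ge K/N\}$ we have $NJ\ge K\ge c(\eta)+I$. Therefore
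\[
\gamma^{-1}\E[2\Xi JY(T)]\ge\E^\Q[2(c(\eta)+I)Y(T)]-2K\,\E^\Q[Y(T);I<K/N]-2K\,\E^\Q[Y(T);H\setminus H'].
\]
By \eqref{eq:AY} with $\phi(i)=i^2+2c(\eta)i$, the first expectation on the right is at least $y(y+2c(\eta))$. By optional stopping, the second is at most $K/N$. The third is at most $K\,\Q(\sup Z>N)\le Ke^{\kappa^2}/N$, because $Z$ is a $\Q$-submartingale with terminal mean at most $e^{\kappa^2}$.

For the last term of \eqref{eq:dual}, take $k=1+\sqrt\ell/\hat\kappa$, which is at least $2$ for small $\eps$. Then $\Xi^2\one_{\{\Xi>1\}}\le\Xi^k$. The lognormal moment formula gives
\[
\E(\gamma Z(T))^k=\gamma^ke^{k(k-1)\hat\kappa^2/2}=\gamma\sqrt\eps\,e^{-\eta\sqrt\ell/\hat\kappa}.
\]
On $H'$ we have $\Xi\le N^2\gamma Z(T)/Z(\varsigma)$ and $\int_\varsigma^T|\theta|^2\dd t\le\hat\kappa^2-\theta_*^2\eta$. Hence
\[
\E\,\Xi^k\le\gamma\sqrt\eps\,e^{-\eta\sqrt\ell/\hat\kappa}\big(1+N^{2k}e^{-k(k-1)\theta_*^2\eta/2}\big)=o(\gamma\delta).
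\]
All these estimates are uniform in the portfolio and in the path of the chain. We have shown that
\[
\E[J^2+\delta^2Y(T)^2\,|\,\G_0]\ge\delta\gamma\,\big[y(y+2c(\eta))-O(1/N)-o(1)\big].
\]
Finally $\hat\kappa\le\kappa_*+\Lambda(T)/(2\kappa_*)$, so
\[
\E\gamma\ge e^{-\eta}\,e^{-\kappa_*\sqrt\ell-\kappa_*^2/2}\,\E e^{-(\lambda+1/2)\Lambda(T)} .
\]
Use \eqref{eq:red2} and Lemma \ref{lem:lap}, and then let $N\to\infty$ and $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Now $a_i=|\theta_i|^2$. Put $\hat\Pi_i=4^{d_i}d_i!\,\Pi_i$. By \eqref{eq:Pi},
\begin{equation}\label{eq:hat}
\sum_{j:\,d_j=d_i-1}q_{ij}\hat\Pi_j=\frac{a_i}{4d_i}\hat\Pi_i\qquad(i\notin\Sc).
\end{equation}

\emph{Lower bound.} We are in problem (A), so $J\ge I$. By \eqref{eq:AY}, the process $X(t)=\delta(2I(t)Y(t)-I(t)^2)$ is a nonnegative $\Q$-martingale with $X(0)=\delta$, of the form $\dd X=\xi^{\rm T}(\dd W+\theta\,\dd t)$. Since $I\le1$,
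\[
I^2+\delta^2Y(T)^2\ge\max\{X(T),\,X(T)^2/4\}.
\]
Let $K=4e^{\kappa^2}$, and let $\varsigma$ be the minimum of $T$ and the time at which $X$ hits $K$. On $\{X(\varsigma)=K\}$, the Cauchy--Schwarz inequality and \eqref{eq:mom} give $\E[X(T)^2/4\,|\,\F_\varsigma]\ge K^2e^{-\kappa^2}/4=K$. Hence the expectation on the right of \eqref{eq:red2} is at least $\E X(\varsigma)$.

Fix $\beta\in(0,1)$. For a large constant $b$ and $0<x\le K$, define
\[
\psi_i(t,x)=\beta^{d_i}\hat\Pi_i(t)\,x\,s^{-d_i},\qquad s=b+2\log(K/x),
\]
and put $\psi_i(t,0)=0$. For large $b$ we have $0\le\psi_i\le x$. In regime $i$, the $\PP$-drift of $\psi_{\alpha(t)}(t,X(t))$ is
\[
\partial_t\psi_i+\xi^{\rm T}\theta_i\,\partial_x\psi_i+\tfrac12|\xi|^2\partial_{xx}\psi_i+\sum_jq_{ij}\psi_j .
\]
For $i\in\Sc$, we have $\theta_i=0$ and $\psi_i$ is linear in $x$. The drift is then nonnegative, by the backward equation $\Pi_i'+\sum_{j\in\Sc}q_{ij}\Pi_j=0$. For $i\notin\Sc$, direct differentiation gives $\partial_{xx}\psi_i>0$ and
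\[
\frac{(\partial_x\psi_i)^2}{2\partial_{xx}\psi_i}=\beta^{d_i}\hat\Pi_i\,\frac{x\,s^{1-d_i}}{4d_i}\,\frac{(1+2d_i/s)^2}{1+2(d_i+1)/s}.
\]
Minimizing over $\xi$ and using \eqref{eq:hat}, we see that the drift is at least
\[
x\,s^{1-d_i}\Big[\frac{a_i}{4d_i}\hat\Pi_i\,(\beta^{d_i-1}-\beta^{d_i})-O(1/s)\Big].
\]
This is nonnegative if $b$ is large. So $\psi_{\alpha}(\cdot,X)$ is a bounded submartingale up to $\varsigma$. (Stop first when $X$ falls to $1/k$ and let $k\to\infty$, noting that $X$ is absorbed at zero.) Therefore
\[
\E X(\varsigma)\ge\psi_{i_0}(0,\delta)=\beta^d\,\hat\Pi_{i_0}(0)\,\delta\,(\ell+O(1))^{-d}.
\]
Letting $\beta\to1$ proves the lower bound.

\emph{Upper bound.} Put $\nu_i=a_i/(4d_i^2)$ for $i\notin\Sc$, and $\nu_i=0$ for $i\in\Sc$. Let
\[
w(t)=\frac1\ell+\int_0^t\nu_{\alpha(s)}\dd s,\qquad
v(t)=\frac{\theta(t)}{2d_{\alpha(t-)}\sqrt\ell\,w(t)}\ \text{ if }\alpha(t-)\notin\Sc,\qquad v(t)=0\ \text{ otherwise}.
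\]
Then $\int_0^T|v|^2\dd t=\ell^{-1}\int_0^Tw^{-2}\dd w\le1$. Moreover $\Gamma_\eps\le\E\Delta(T)$, where
\[
\Delta(t)=\exp\Big\{-\int_0^t2d_{\alpha}\,\frac{\dd w}{w}\Big\}.
\]
By Proposition \ref{prop:con}, it suffices to prove $\limsup\ell^d\,\E\Delta(T)\le\hat\Pi_{i_0}(0)$.

Before $\zeta$, the drift of $\Delta\,g_\alpha(w)$ is $\Delta\,(\mathcal Lg)_\alpha(w)$, where
\[
(\mathcal Lg)_i=\nu_ig_i'-2d_i\nu_ig_i/w+\sum_jq_{ij}g_j .
\]
We use the two test functions $g_i=\hat\Pi_i(0)w^{d_i}$ and $\tilde g_i=N^{d_i}w^{d_i+1/2}$. Let $i\notin\Sc$. In $(\mathcal Lg)_i$ the terms of order $w^{d_i-1}$ cancel, by \eqref{eq:hat}. In $(\mathcal L\tilde g)_i$ the coefficient of $w^{d_i-1/2}$ is
\[
-(d_i-\tfrac12)\nu_iN^{d_i}+N^{d_i-1}\sum_{j:\,d_j=d_i-1}q_{ij},
\]
which is negative for a large fixed $N$. Since $w$ is bounded uniformly in $\ell\ge1$, there is a constant $C$ independent of $\ell$ with $\mathcal Lg\le Cg$ and $\mathcal L\tilde g\le C\tilde g$ outside $\Sc$. So $e^{-Ct}\Delta g_\alpha(w)$ and $e^{-Ct}\Delta\tilde g_\alpha(w)$ are supermartingales up to $\zeta\wedge T$.

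Fix $\eta\in(0,T)$. On $\{\zeta>\eta\}$, the value $w(\zeta\wedge T)$ is at least a constant times $\eta$. As $\Delta$ decreases, the second supermartingale gives $\E[\Delta(T);\zeta>\eta]=O(\ell^{-d-1/2})$.

On $\{\zeta\le\eta\}$, for $\ell\ge1/\eta$, we have
\[
\frac{\Delta(T)}{\Delta(\zeta)}\le\Big(\frac{w(\zeta)}{w(T)}\Big)^2\le\Big(1+\frac{c_1(\Lambda(T)-\Lambda(\zeta))}{\eta}\Big)^{-2}
\]
for a constant $c_1>0$. For $j\in\Sc$, bounded convergence gives $\E_j(1+c_1\Lambda(T-\eta)/\eta)^{-2}\to\Pi_j(0)$ as $\eta\to0$. So there are numbers $k_\eta$, independent of $\ell$ and tending to $1$ as $\eta\to0$, such that
\[
\E[\Delta(T);\zeta\le\eta]\le k_\eta\,\E[\Delta(\zeta)\Pi_{\alpha(\zeta)}(0);\zeta\le\eta]\le k_\eta\,e^{C\eta}\,\hat\Pi_{i_0}(0)\,\ell^{-d}.
\]
The last step uses the first supermartingale. Let $\ell\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{example}
If $|\theta|$ is constant, then $d=0$ and $\Pi=1$. So the first bound of Theorem \ref{thm:low} is asymptotically exact up to the factor $e^{rT}$. For the data $r=0.1$, $\mu=0.3$, $\sigma=0.5$, $T=1$ used in \cite{CLW}, we have $\kappa=0.4$. At $\eps=10^{-4}$ our bound is about $2.7\times10^{-3}$, while the comparison bound $\eps e^{2rT-\kappa^2}$ is about $1.0\times10^{-4}$.

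Next take two regimes with $|\theta_1|>|\theta_2|$ and $i_0=1$. Then $d=1$ and
\[
\Pi=\frac{q_{12}\,e^{-q_{21}T}}{|\theta_1|^2-|\theta_2|^2}.
\]
The risk premium of the initial regime therefore affects only the constant. The rate is set by the paths that switch at once to regime $2$ and stay there.
\end{example}

\section{Minimum Variance}

We return to general non-Markovian parameters. The next theorem measures the impossibility of a risk-free investment.

\begin{theorem}\label{thm:minvar}
Suppose that $r\ge r_0>0$. Fix $L>0$ and $0<\nu<1-e^{-LT}$. There are constants $0<C_1<C_2$ such that, for all small $\eps$,
\[
C_1\eps\le\inf\Big\{\inf_zV_\tau(z):\ \tau\in\T(\eps,L),\ \PP(\tau\le T)\ge\nu\Big\}\le C_2\eps .
\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} Take such a $\tau$, a portfolio, a real $z$, and $\omega>0$ with $\E(x(\tau\wedge T)-z)^2\le\eps\omega^2$. We must bound $\omega$ below by a positive constant.

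Since $1-F(T)\ge\eps$, we have $\E(x(T)-z)^2\le\omega^2$. Hence $\E^\Q|x(T)-z|\le e^{\kappa^2/2}\omega$. Put $b=\omega\sqrt{2/\nu}$. We may assume $e^{\kappa^2/2}\omega\le x_0/2$ and $b\le x_0/4$. From $x_0=\E^\Q[e^{-R(T)}x(T)]$ we then get $z\ge x_0/2$, so $z-b\ge x_0/4$.

Let $\mathcal O=\int_0^T\one_{\{x>z-b\}}\dd t$. The process $\int f\,\dd t$ is the dual predictable projection of $\one_{\{\tau\le t\}}$. With Chebyshev's inequality, this gives
\[
\nu/2\le\PP(\tau\le T,\ x(\tau)>z-b)=\E\int_0^Tf\,\one_{\{x>z-b\}}\dd t\le L\,\E\mathcal O .
\]
Also $(\E\mathcal O)^2\le\E^\Q\mathcal O\cdot\E[\mathcal O/Z(T)]\le Te^{\kappa^2}\,\E^\Q\mathcal O$ by \eqref{eq:mom}. Under $\Q$ the drift of $x$ is $rx$. Tanaka's formula therefore yields
\[
e^{\kappa^2/2}\omega+b\ge\E^\Q(x(T)-z+b)^+\ge r_0(z-b)\,\E^\Q\mathcal O\ge\frac{r_0x_0\nu^2e^{-\kappa^2}}{16L^2T}.
\]
The left side is a constant multiple of $\omega$, which proves the lower bound.

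\emph{Upper bound.} The investor stakes the accrued interest on rare bets, and exit comes just before the first win. Choose $\lambda<L$, and take $\eps$ so small that $(1-\eps)(1-e^{-\lambda T})>\nu$. Keep $\eps$ fixed and let $h=T/m\to0$. Put $s_{-1}=0$ and $s_k=(k+1)h-h^2$ for $0\le k<m$.

Until the first win, hold only the bond on $[kh,s_k]$, with discounted wealth $x_0e^{-R(s_{k-1})}$. At time $s_k$, set aside the discounted amount
\[
\iota_k=x_0\big(e^{-R(s_{k-1})}-e^{-R(s_k)}\big)\in[0,x_0\bar rh].
\]
Stake it on a short bet of duration $h^2$ which has $\Q$-probability $\lambda h$ and pays $\iota_k/(\lambda h)$. After the first win, hold only the bond. Then
\[
0\le x\le x_0e^{\bar rT}(1+\bar r/\lambda)=:\bar x .
\]
Moreover $x=x_0+O(h)$ on each interval $[kh,s_k]$ before the first win, and at time $T$ if there is no win. By Lemma \ref{lem:bet}, each bet is won with conditional $\PP$-probability $(1+o(1))\lambda h$, uniformly.

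Let $A_k$ be the event that the first win occurs at bet $k$, and put
\[
\rho=\frac{1-\eps}{h-h^2}\sum_{k=0}^{m-1}\one_{A_k}\one_{[kh,s_k]}.
\]
Then $\E[\rho(t)|\F_t]\le(1+o(1))\lambda$, so $\rho$ is an exit rule for small $h$. Furthermore,
\[
\E\int_0^T\rho\,\dd t\to(1-\eps)(1-e^{-\lambda T})>\nu,\qquad \E_\rho(x-x_0)^2\le O(h^2)+\eps\bar x^2 .
\]
Lemma \ref{lem:exit} gives the upper bound with $C_2=\bar x^2$.
\end{proof}

\begin{remark}
The upper bound holds even when the interest rate depends on the chain, which is not traded. Thus the exit time and the chain, the two sources of unhedgeable risk in \cite{CLW}, need not reinforce each other. A suitable exit time with bounded density and substantial exit probability reduces their combined effect to a variance of order $\eps$.
\end{remark}

\section{Conclusion}

In the model of \cite{CLW}, the survival level $\eps$ enters the Riccati equation and the minimum variance with different exponents. The infimum of the initial Riccati value is $\eps^{1/2+o(1)}$ in every market with bounded parameters. Under the conditions of Theorem \ref{thm:minvar}, the infimum of the minimum variance has order $\eps$. Under Assumption \ref{ass:markov} we determined the first infimum up to a factor $1+o(1)$, and likewise the lower envelope of the frontiers for $z>x_0e^{rT}$ when $\theta_*>0$.

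For $\theta_*=0$ we have not determined the constant in that envelope. Our lower bounds do not use the bound on $[M](T)$, but our examples let it depend on the exit time. The sharp constants under a prescribed bound on $[M](T)$ remain open.

\end{document}
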